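# How Many Parameters Does It Take to Escape Local Minima? A Sharp Scaling Law for Lifting, Attained by Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-parameterization can turn spurious local minima into strict saddles. Shen et al. recently proposed to simulate the resulting escape directions in the original space instead of paying for the lifted one. We determine what a given number of parameters can achieve, over all smooth lifts that can be projected back to the original problem.

For regularized sensing of order-$k$ tensors in dimension $n$, with $k\ge3$, the best approximation ratio that a lift with $D$ parameters can guarantee at its second-order points is
$$\Theta_k\Big(\big(1+n/\log D\big)^{(k-2)/2}\Big),$$
once $D$ exceeds a polynomial in $n$. The lower bound is unconditional and places no restriction on the architecture. The upper bound is attained by simulation, through a deterministic scan of $n\times n$ eigenvalue problems. As a consequence, quadratic networks are the only shallow networks for which such a lift can have both a constant ratio and subexponential size.

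For rank-$r$ matrix sensing, the cost of a benign projectable lift jumps at restricted isometry constant $1/2$. Below it, $nr$ parameters are known to suffice. Above it, we show that $e^{\Omega(nr)}$ are necessary and $e^{O(nr\log 2r)}$ are sufficient.

## 1 Introduction

Local search is the default method for non-convex problems in machine learning and operations research, and spurious local minima are its main obstacle. A standard remedy is to embed the model in a larger one, in the hope that these minima become strict saddles. In matrix sensing, guarantees of this kind are known for rank expansion [3] and for tensor lifting [2]. The remedy is expensive: an order-$l$ lift of an $n\times r$ variable has $(nr)^l$ entries.

Shen et al. [1] proposed to avoid this expense by *simulating* the lift. They compute an escape direction of the tensor landscape and project it back to the matrix space. They identify the projection as the central difficulty, because a lifted point is a superposition of many original points. They also suggest that lifting offers a way to understand scaling laws, and that simulation may extend to other neural networks.

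Their analysis concerns one lift. It raises three questions about all lifts.

1. If escape directions must project back, how good a landscape can $D$ parameters provide?
2. Can the best such lift be simulated deterministically in the original space?
3. Is matrix sensing representative of other models?

We answer these questions for two classes of lifts defined below. The starting point is that, at the lifted copy of an original point, the Hessian is a $D\times D$ matrix that depends linearly on the data. Projectability bounds the norm of this matrix. Our main technical result is a sharp bound on what such a matrix can detect.

Section 2 reviews earlier work, and Section 3 states the results informally. Section 4 proves the scaling law, and Section 5 treats rank-constrained matrix sensing. Section 6 examines the lift used in [1], and Section 7 concludes. The propositions are proved in the appendices.

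### 1.1 Problem Setup and Preliminaries

**Problem Setup.** The first problem is factorized matrix sensing:
$$\min_{X\in\mathbb R^{n\times r}}h(X):=f(XX^\top),\qquad f(M)=\tfrac12\|\mathcal A(M)-b\|_2^2. \tag{P1}$$
An instance is *noiseless* if $b=\mathcal A(M^\star)$ for some $M^\star=ZZ^\top$ of rank $r$.

The second problem penalizes the total weight of a model instead of fixing its rank. Let $\{\varphi_x:x\in\mathbb R^n,\ \|x\|=1\}$ be a bounded family of *neurons* in a real Hilbert space $\mathcal E$. Put
$$\Omega^\circ(T)=\sup_x|\langle T,\varphi_x\rangle|,\qquad \Omega(M)=\sup\{\langle T,M\rangle:\Omega^\circ(T)\le1\}.$$
For a convex $C^2$ loss $f\ge0$ and a constant $\lambda>0$, consider
$$\mathrm{OPT}:=\inf_{M\in\mathcal E}\ f(M)+\lambda\Omega(M). \tag{P2}$$

Our main case is $\varphi_x=x^{\otimes k}$. Then $\Omega(M)$ is the tensor nuclear norm, the least value of $\sum_j|a_j|$ over representations $M=\sum_ja_jx_j^{\otimes k}$ with unit vectors $x_j$. Thus (P2) is regularized tensor sensing, or the training of a shallow network with activation $t^k$. The case $k=2$ is regularized matrix sensing.

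**Short Preliminaries.** A *second-order point* has zero gradient and positive semidefinite (PSD) Hessian. Every other critical point is a *strict saddle*. Manifolds are smooth and have no boundary.

**Definition 1.1 (Restricted Isometry Property).** The operator $\mathcal A$ satisfies $\delta$-RIP if
$$(1-\delta)\|M\|_F^2\le\|\mathcal A(M)\|_2^2\le(1+\delta)\|M\|_F^2$$
for all symmetric $M$ of rank at most $2r$.

**Definition 1.2 (Projectable Lift of (P2)).** A projectable lift with $D$ parameters is a $D$-dimensional manifold $\Theta$ with $C^2$ maps $\Phi:\Theta\to\mathcal E$ and $R:\Theta\to\mathbb R$, independent of $f$ and $\lambda$, such that
$$\Omega(\Phi(\theta))\le R(\theta)\ \text{ for all }\theta,\qquad R(\theta_0)=0\ \text{ for some }\theta_0.$$
Its objective is $F=f\circ\Phi+\lambda R$. The lift is *$\alpha$-benign* if, for all $f$ and $\lambda$, every second-order point satisfies $F(\theta)\le\alpha\cdot\mathrm{OPT}$.

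The first condition says that every lifted point gives a solution of (P2) with no larger objective. The second says that the lift contains the empty network. The maps need not be efficiently computable.

Examples include Burer–Monteiro factorization with weight decay, and networks $\sum_ja_jb_jx_j^{\otimes k}$ of any width with penalty $\frac12\sum_j(a_j^2+b_j^2)$. Any bilinear contraction of two lifted tensors $\mathbf w,\mathbf w'\in(\mathbb R^n)^{\otimes l}$ to a symmetric order-$k$ tensor also qualifies, with suitably scaled weight decay.

**Definition 1.3 (Projectable Lift of (P1)).** A projectable lift with $D$ parameters is a $D$-dimensional manifold $\Theta$ with a linear map $f\mapsto F_f$, from polynomials of degree at most two on symmetric matrices to $C^2(\Theta)$, such that:

- $F_f(\theta)\ge\inf_Xf(XX^\top)$ for all $f$ and $\theta$;
- every $X$ with $\|X\|_2\le1$ has a copy $\theta_X$ with $F_f(\theta_X)=f(XX^\top)$ for all $f$.

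The lift is *benign at level $\delta$* if all second-order points of $F_f$ have value zero, for every noiseless $\delta$-RIP instance in which the nonzero eigenvalues of $M^\star$ lie in $[1/2,1]$.

The model case is a superposition $F_f(\theta)=\mathbb E_{X\sim\mu_\theta}f(XX^\top)$, where the probability measures $\mu_\theta$ do not depend on the data. If the lifted value drops below $h(\hat X)$, then some point of the superposition improves on $\hat X$.

### 1.2 Notation

We write $\mathbb S^D$ for the symmetric $D\times D$ matrices and $\|\cdot\|_2$ for their operator norm. A *pencil* is a linear map into $\mathbb S^D$. The space of symmetric order-$k$ tensors is $\mathrm{Sym}^k(\mathbb R^n)$. For any order-$k$ tensor, $\|T\|_S=\max_{\|x\|=1}|\langle T,x^{\otimes k}\rangle|$. Unmarked norms are Euclidean. Positive constants $c,C$ may change between occurrences and depend only on their subscripts.

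## 2 Background and Related Work

### 2.1 Over-parameterization in Matrix Sensing

For noiseless instances with $\delta<1/2$, every second-order point of (P1) is a global minimizer [5]. This fails at $\delta=1/2$ [4], and our hard instances extend the example of [4]. Increasing the search rank relaxes the condition on $\delta$ [3, 5], and McRae and Zhang [6] give sharp guarantees for the regularized problem. Ma et al. [2] show that tensor lifting converts sufficiently distant spurious solutions into strict saddles. The method of [1] simulates that lift. Each of these works studies a prescribed parameterization.

### 2.2 General Lifts and Wide Networks

Square Burer–Monteiro factorizations have a benign landscape [7, 8]. For general homogeneous networks, a local minimum with a vanishing unit is globally optimal [9], but the descent direction at a non-optimal point need not appear in the Hessian. Such high-order saddles also occur in tensor networks [12]. Bach [10] studies (P2) and its solution by adding one neuron at a time.

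The closest framework is that of Levin, Kileel and Boumal [11]. They characterize when a given lift sends second-order points to stationary points, and they show that the standard multilinear tensor formats fail to do so. We ask how large *any* lift must be, and we allow approximation.

Caramanis et al. [13] construct benign landscapes with polynomially many parameters for hard combinatorial problems. Their models represent solutions only approximately. The requirement that a lift contain original points exactly is therefore a substantive hypothesis. It is also what gives meaning to converting a given minimum into a saddle.

### 2.3 Extension Complexity and Tensor Norms

Our question is a non-convex analogue of extension complexity [14, 15]. Gharibian, Hecht and Rudolph [16] prove semidefinite lower bounds for optimization over separable quantum states. They also describe the bound $\log D=\Omega(\sqrt n)$ of Bostanci et al. for disentangling channels. Those results concern additive error at order four. We need multiplicative error, at every order and every size.

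The upper bound uses the method of Khot and Naor [17] and So [18], who approximate tensor norms by fixing all but two arguments. For lower bounds, the standard tool is the iterated noncommutative Khintchine inequality [19]. It pays a factor $\sqrt{\log D}$ for each of the $k$ modes, and the sharp law requires removing two of these factors. The moment comparison in Section 5 is in the spirit of the low-degree method [20].

## 3 Main Results

### 3.1 A Scaling Law Attained by Simulation

**Theorem 3.1 (Scaling Law, informal).** *Fix $k\ge3$. Among projectable lifts of order-$k$ tensor sensing with $D\ge\mathrm{poly}(n)$ parameters, the best ratio is*
$$\alpha=\Theta_k\Big(\big(1+n/\log D\big)^{(k-2)/2}\Big).$$
*No lift has ratio exactly one. A deterministic escape rule in the original space attains the optimal order, using one $n\times n$ eigenvalue problem at a time.*

The budget $D=n^l$ of an order-$l$ tensor lift thus gives a ratio of order $(n/(l\log n))^{(k-2)/2}$ at best, however the parameters are used. A constant ratio costs $e^{\Theta(n)}$ parameters. Up to a constant factor, every worst-case guarantee of a projectable lift can also be obtained by simulation, with polynomially many eigenvalue problems in $n$ and $D$ per escape. This establishes the thesis of [1] for the whole class of lifts in Definition 1.2.

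### 3.2 An Exponential Jump in Matrix Sensing

**Theorem 3.2 (Cost of Lifting in Matrix Sensing, informal).** *For $\delta<1/2$, no extra parameters are needed. For every fixed $\delta\in(1/2,1)$ and $r\le c_\delta n$, the smallest benign projectable lift of (P1) has between $e^{\Omega(nr)}$ and $e^{O(nr\log2r)}$ parameters.*

The upper bound assigns one parameter to each point of a net of candidate solutions. Once $\delta$ exceeds $1/2$, no projectable lift does substantially better than this enumeration.

## 4 The Scaling Law (Regularized Case)

The proof of Theorem 3.1 has three steps.

- Section 4.1 shows that benign lifts correspond to pencils that approximate $\Omega^\circ$.
- Section 4.2 shows that a small pencil has small norm on most rank-one tensors.
- Section 4.3 constructs an optimal pencil. It is block diagonal, which allows it to be simulated.

### 4.1 From Lifts to Pencils

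**Proposition 4.1 (Lifts and Pencils).**

*(a) Every projectable lift of (P2) with $D$ parameters has a pencil $H:\mathcal E\to\mathbb S^D$ with $\|H(T)\|_2\le\Omega^\circ(T)$, such that $\theta_0$ is a second-order point whenever $\|H(\nabla f(0))\|_2\le\lambda$. If the lift is $\alpha$-benign, then*
$$\|H(T)\|_2\le\Omega^\circ(T)\le\alpha\|H(T)\|_2\qquad\text{for all }T. \tag{1}$$

*(b) Conversely, suppose $H:\mathcal E\to\mathbb S^N$ satisfies (1) with $\alpha\ge1$. Then*
$$\Phi(U,V)=H^*(UU^\top-VV^\top),\qquad R(U,V)=\|U\|_F^2+\|V\|_F^2,$$
*with $U,V\in\mathbb R^{N\times N}$, is an $\alpha$-benign projectable lift.*

The proof is in Appendix B.1. In particular, every $\alpha$-benign lift with $D$ parameters can be replaced by a Burer–Monteiro factorization with $2D^2$ parameters and the same ratio.

### 4.2 A Sharp Bound for Pencils

**Proposition 4.2 (Pencils on Rank-One Tensors).** *Let $k\ge3$, and let $H:\mathrm{Sym}^k(\mathbb R^n)\to\mathbb S^D$ be a pencil with $\|H(T)\|_2\le\|T\|_S$ for all $T$. For $z$ uniform on the unit sphere,*
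$$\mathbb E\,\|H(z^{\otimes k})\|_2\le C_k\Big(\frac{\log2D}{n}\Big)^{(k-2)/2}.$$

The proof is in Appendix B.2. It tests the pencil against polynomials of degree $O(\log D)$ in a Gaussian vector. In each resulting term, $i$ tensor indices act to the left and $k-i$ act to the right. We regroup the Hermite coefficients so that the same term appears in $H(G\otimes G')$, for independent Gaussian tensors of orders $i$ and $k-i$. The norm $\|G\otimes G'\|_S$ is only of order $n$, and the regrouping saves a factor $\log D$.

### 4.3 Simulated Escape

Fix an integer $1\le p\le n$, and split the coordinates into $\lceil n/p\rceil$ blocks of size at most $p$. Let $\mathcal U_p$ consist of the vectors $v/\|v\|$, where $v\ne0$ is an integer vector supported on one block with $\|v\|\le\frac32\sqrt p$. Define
$$H_p(T)=\bigoplus_{u_1,\dots,u_{k-2}\in\mathcal U_p}T(u_1,\dots,u_{k-2},\cdot,\cdot),\qquad\alpha_p=(4n/p)^{(k-2)/2}.$$

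**Algorithm 1 (Simulated Escape).** The input is a network $\hat M=\sum_ja_jx_j^{\otimes k}$ with unit vectors $x_j$. Set $T=\nabla f(\hat M)$.

1. For each $(u_1,\dots,u_{k-2})\in\mathcal U_p^{k-2}$ in turn, compute an eigenpair $(\gamma,v)$ of $T(u_1,\dots,u_{k-2},\cdot,\cdot)$ with $|\gamma|$ maximal.
2. If $|\gamma|>\lambda$, return a unit vector $x$ maximizing $|\langle T,x^{\otimes k}\rangle|$ in $\mathrm{span}\{u_1,\dots,u_{k-2},v\}$.
3. If this never happens, return no neuron.

The search in Step 2 has dimension at most $k-1$. No lifted variable is formed.

**Proposition 4.3 (Guarantee of Simulated Escape).** *We have $|\mathcal U_p|\le17^pn$, and $H_p$ satisfies (1) with $\alpha=\alpha_p$. Let $L=f(\hat M)+\lambda\sum_j|a_j|$.*

- *If Algorithm 1 returns $x$, then adding this neuron with a small weight of suitable sign strictly decreases $L$.*
- *If it returns no neuron, and $L$ is stationary under a common rescaling of the weights, then $L\le\alpha_p\cdot\mathrm{OPT}$.*

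The proof is in Appendix B.3.

### 4.4 Formal Theorem and Limitations

**Theorem 4.4 (Scaling Law, formal).** *Let $k\ge3$, $n\ge2$ and $\varphi_x=x^{\otimes k}$.*

*(i) Take any projectable lift of (P2) with $D$ parameters, and put $\mu=c_k\lambda(n/\log2D)^{(k-2)/2}$. For at least half of all unit vectors $z$, the point $\theta_0$ is a second-order point for the loss $f(M)=\frac12\|M-\mu z^{\otimes k}\|^2$. Every $\alpha$-benign lift therefore satisfies*
$$\alpha\ge c_k\big(1+n/\log2D\big)^{(k-2)/2}.$$

*(ii) No projectable lift is $1$-benign.*

*(iii) For $D\ge(17n)^{4k}$, some projectable lift with at most $D$ parameters is $\alpha$-benign with*
$$\alpha\le C_k\big(1+n/\log D\big)^{(k-2)/2}.$$
*Algorithm 1 gives the same ratio, in the sense of Proposition 4.3, with at most $D$ eigenvalue problems per call.*

*Proof.* (i) Let $H$ be the pencil of Proposition 4.1(a). By Proposition 4.2 and Markov's inequality, $\|H(\mu z^{\otimes k})\|_2\le\lambda$ for at least half of all $z$. For these $z$, the point $\theta_0$ is a second-order point. Its value is $\mu^2/2$, whereas $\mathrm{OPT}\le\lambda\mu$. Hence $\alpha\ge\mu/(2\lambda)$. Also $\alpha\ge1$ by (1).

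(ii) A $1$-benign lift would give a pencil with $\|H(T)\|_2=\|T\|_S$ for all $T$. Define $T_t$ by
$$\langle T_t,x^{\otimes k}\rangle=x_1^k+\tfrac k2x_1^{k-2}x_2^2+t\,x_1^{k-1}x_2 .$$
To compute $\|T_t\|_S$, it suffices to take $(x_1,x_2)=(\cos\omega,\sin\omega)$ with $|\omega|\le\pi/2$. At $t=0$ the form is nonnegative there and equals
$$1-\tfrac{k(k-2)}2\int_{\cos\omega}^1u^{k-3}(1-u^2)\,du=1-\Theta_k(\omega^4).$$
The perturbation is $t\cos^{k-1}\omega\sin\omega$, so $\|T_t\|_S=1+\Theta_k(t^{4/3})$ as $t\downarrow0$.

The eigenvalues of the symmetric affine family $H(T_t)$ can be parameterized analytically in $t$ [27, Ch. II, §6]. Thus $\|H(T_t)\|_2=1+at+O(t^2)$ as $t\downarrow0$, for some $a$. The two expansions are incompatible.

(iii) Take $p=\min\{n,\lfloor\log D/(4k\log17)\rfloor\}\ge1$. The pencil $H_p$ has size $N\le n(17^pn)^{k-2}$, so $2N^2\le(17^pn)^{2k}\le D$. Apply Propositions 4.1(b) and 4.3. ∎

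The theorem also shows that quadratic networks are exceptional.

**Corollary 4.5 (General Activations).** *Let $\sigma\in L^2(\mathcal N(0,1))$ be nonconstant, let $\mathcal E=L^2(\mathcal N(0,I_n))$, and let $\varphi_x=\sigma(\langle x,\cdot\rangle)$.*

*If $\sigma$ is a polynomial of degree at most two, there is a $2$-benign projectable lift with $O(n^2)$ parameters.*

*Otherwise, $\sigma$ has a nonzero coefficient $\sigma_k$ on a normalized Hermite polynomial $\chi_k$ with $k\ge3$. For every projectable lift with $D$ parameters and at least half of all $z$, the point $\theta_0$ is then a second-order point for least squares with target $\mu\chi_k(\langle z,\cdot\rangle)$, whenever*
$$|\mu\sigma_k|\le c_k\lambda(n/\log2D)^{(k-2)/2}.$$
*One neuron improves on $\theta_0$ as soon as $|\mu\sigma_k|>\lambda$. The lower bound on $\alpha$ in Theorem 4.4(i) also holds.*

*Proof.* In the first case, $\langle T,\varphi_x\rangle=x^\top Ax+\langle v,x\rangle$ on the sphere, with $A\in\mathbb S^n$ and $v$ linear in $T$. Comparing $x$ with $-x$ shows that $H(T)=A\oplus\left(\begin{smallmatrix}0&v^\top\\v&0\end{smallmatrix}\right)$ satisfies (1) with $\alpha=2$.

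In the second case, use the Hermite isometry $J_k$ of Appendix A. It satisfies
$$\langle J_k(T),\varphi_x\rangle=\sigma_k\langle T,x^{\otimes k}\rangle,\qquad J_k(z^{\otimes k})=\chi_k(\langle z,\cdot\rangle).$$
In particular, the target has inner product $\mu\sigma_k$ with $\varphi_z$. If $H$ is the pencil of the lift, Proposition 4.2 applies to $H\circ J_k/|\sigma_k|$. The claims follow from Markov's inequality and Proposition 4.1(a). ∎

**Remark 4.6 (Nonempty Networks).** The obstruction is not special to the empty network. Suppose $\Phi(\hat\theta)=\hat M=\sum_{j\le r}a_je_j^{\otimes k}$ and $R(\hat\theta)=\sum_ja_j$, where $a_j>0$ and $r\le n/2$. Put $T_0=\sum_{j\le r}e_j^{\otimes k}$.

If $T$ is supported on the remaining coordinates and $\|T\|_S\le1$, then $\|T_0+T\|_S\le1$. So $R-\langle T_0+T,\Phi\rangle$ is nonnegative and vanishes at $\hat\theta$. For least squares with target $\hat M+\lambda T_0+\mu z^{\otimes k}$, the lifted objective is, up to a constant,
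$$\lambda\big(R-\langle T_0,\Phi\rangle\big)-\mu\langle z^{\otimes k},\Phi\rangle+\tfrac12\|\Phi-\hat M\|^2 .$$
The last term is minimized at $\hat\theta$. The proof of Theorem 4.4(i), with $R-\langle T_0,\Phi\rangle$ in place of $R$, shows that $\hat\theta$ is a second-order point for at least half of all unit $z\perp e_1,\dots,e_r$.

These results concern the worst second-order point of a lift. They do not say that a particular initialization reaches it, and they do not bound the running time of arbitrary algorithms. Twice differentiability is essential to the argument.

## 5 The Cost of Lifting (Rank-Constrained Case)

Regularized matrix sensing has a small benign lift because its solutions may have any rank. In (P1), an escape must return to rank $r$. The proof of Theorem 3.2 again has three steps.

- Section 5.1 constructs a spurious minimum that becomes globally optimal after one measurement is added.
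- Section 5.2 shows that this measurement barely changes the Hessian of a small lift.
- Section 5.3 constructs a benign lift.

### 5.1 A Spurious Solution and Its Twin

Fix $\delta\in(1/2,1)$ and rank-$r$ orthogonal projectors $P,\Pi$ with $P\Pi=0$. The quadratic form
$$Q_\Pi(M)=(1+\delta)\|M\|_F^2-\frac\delta r\langle P-\Pi,M\rangle^2$$
has eigenvalues $1\pm\delta$. Hence $Q_\Pi(M)=\|\mathcal A(M)\|_2^2$ for an operator satisfying $\delta$-RIP at every rank. Take $M^\star=\Pi$, so that the loss is $f_\Pi(M)=\frac12Q_\Pi(M-\Pi)$.

Choose $\hat X$ with $\hat M:=\hat X\hat X^\top=\delta P$, and define
$$q_0(M)=\|M-\hat M\|_F^2,\qquad T_\Pi(M)=\frac{\langle\Pi,M\rangle^2}r,\qquad\varepsilon=\min\Big\{\frac{2\delta-1}\delta,\frac{1-\delta}{1+\delta}\Big\}.$$

**Proposition 5.1 (Twin Inequality).** *Every PSD matrix $M$ of rank at most $r$ satisfies*
$$\frac2{1+\delta}\big(f_\Pi(M)-f_\Pi(\hat M)\big)+4T_\Pi(M)\ge\varepsilon\,q_0(M). \tag{2}$$
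*Moreover, $\hat X$ is a spurious local minimizer of (P1) for $f_\Pi$.*

The proof is in Appendix C.1.

### 5.2 Small Pencils Barely Distinguish the Twins

Let $\mathcal V$ be the space of symmetric matrices supported on $\ker P$. Identify $T\in\mathcal V\otimes\mathcal V$ with the quadratic polynomial
$$T(M)=\langle T,M_\perp\otimes M_\perp\rangle,\qquad M_\perp=(I-P)M(I-P).$$
Thus $T_\Pi=\Pi\otimes\Pi/r$. Let $\|T\|_{(r)}$ be the maximum of $|T(M)|$ over $M\in\mathcal V$ with rank at most $r$ and $\|M\|_F=1$.

**Proposition 5.2 (Pencils on Random Projectors).** *Let $H:\mathcal V\otimes\mathcal V\to\mathbb S^D$ be a pencil with $\|H(T)\|_2\le\|T\|_{(r)}$. Suppose $0<\tau\le1/3$, $r\le\tau n$ and $\log D\le\tau nr$. A uniformly random rank-$r$ projector $\Pi\in\mathcal V$ satisfies*
$$\mathbb E\,\|H(T_\Pi)\|_2\le C\sqrt\tau.$$

The proof is in Appendix C.2.

### 5.3 A Benign Lift

Let $\kappa=(1+\delta)/(1-\delta)$. Let $y_1,\dots,y_N$ be a $1/(10\kappa)$-net of the sphere of radius $2\sqrt r$ in $\mathbb R^{nr+1}$. The volume bound allows $N\le(60\kappa\sqrt r)^{nr+1}$. Let $\pi$ keep the first $nr$ coordinates and arrange them as an $n\times r$ matrix. Define
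$$F_f(\psi,U)=\sum_{j=1}^N\psi_j^2\,h\big(\pi(Uy_j)\big),\qquad\|\psi\|=1,\quad U\in\mathrm{SO}(nr+1), \tag{3}$$
where $h(X)=f(XX^\top)$.

**Proposition 5.3 (Rotating Net).** *Formula (3) defines a projectable lift that is benign at level $\delta$.*

The proof is in Appendix C.3. The weights select a point near the solution, and the common rotation removes the remaining error.

### 5.4 Formal Theorem and Limitations

**Theorem 5.4 (Cost of Lifting in Matrix Sensing, formal).** *Let $D^\star$ be the least number of parameters of a projectable lift of (P1) that is benign at level $\delta$.*

*Case 1. If $\delta<1/2$, then $D^\star\le nr$.*

*Case 2. If $1/2<\delta<1$, there is $\tau=\tau(\delta)>0$ such that, for $1\le r\le\tau n$,*
$$\exp(\tau nr)<D^\star\le\exp(C_\delta\,nr\log2r).$$
*Moreover, for every projectable lift with at most $\exp(\tau nr)$ parameters, some noiseless $\delta$-RIP instance has a spurious local minimizer $\hat X$ whose copy $\theta_{\hat X}$ is a second-order point.*

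*Proof.* Case 1 is the result of [5] quoted in Section 2.1, applied to $F_f(X)=f(XX^\top)$. The upper bound in Case 2 follows from Proposition 5.3.

For the lower bound, fix $P$ and $\hat X$ as in Section 5.1, and fix a chart at $\hat\theta=\theta_{\hat X}$. Let $H_0(q)$ be the Hessian of $F_q$ at $\hat\theta$. Applying Definition 1.3 to the constants $\pm1$ gives $F_1\equiv1$.

Call $q$ *admissible* if it vanishes at $\hat M$ and is nonnegative on PSD matrices of rank at most $r$. For such $q$, we have $F_q\ge0=F_q(\hat\theta)$. Hence $\nabla F_q(\hat\theta)=0$ and $H_0(q)\succeq0$.

Since $\|M_\perp\|_F^2\le q_0(M)$, the polynomials $\|T\|_{(r)}q_0\pm T$ are admissible. Put $S=H_0(q_0)$. Lemma A.1 gives a pencil $H$ with
$$H_0(T)=S^{1/2}H(T)S^{1/2},\qquad\|H(T)\|_2\le\|T\|_{(r)}.$$
Take $\tau=c\varepsilon^2$ with $c$ small. If $\log D\le\tau nr$, Proposition 5.2 provides $\Pi$ with $4H_0(T_\Pi)\preceq\varepsilon S$.

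The difference of the two sides of (2) is admissible, as are $T_\Pi$ and $q_0$. By linearity, $\nabla F_{f_\Pi}(\hat\theta)=0$ and
$$\tfrac2{1+\delta}H_0(f_\Pi)\succeq\varepsilon S-4H_0(T_\Pi)\succeq0 .$$
So $\hat\theta$ is a second-order point with value $f_\Pi(\hat M)>0$. ∎

The endpoint $\delta=1/2$ and the factor $\log2r$ remain open. Definition 1.3 requires projectability for every quadratic loss, which is automatic for superpositions. The theorem does not cover relaxations, such as rank expansion, whose return to rank $r$ relies on assumptions about the data. It also does not cover objectives that are nonlinear in $f$. The tensor objective of [1, 2] is of the latter kind, and we examine it next.

## 6 A Case Study

We use an exact calculation in place of numerical experiments. Take the instance of Section 5.1 with $r=1$, so that $\hat x=\sqrt\delta\,e_1$ and $M^\star=zz^\top$ with $z\perp e_1$. At $n=2$ and $\delta=1/2$, the same formulas give the example of [4] that is used throughout [1].

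Form its twin by appending the sensing matrix $A_{m+1}=2\sqrt{1+\delta}\,zz^\top$ with observation $b_{m+1}=0$. The twin is a noisy instance. By (2), $\hat x$ is its global minimizer.

**The tensor objective.** The order-$l$ objective of [1, 2] is
$$\sum_{i_1,\dots,i_l}\big(\mathbf w^\top(A_{i_1}\otimes\dots\otimes A_{i_l})\mathbf w-b_{i_1}\cdots b_{i_l}\big)^2 .$$
Each term added by the twin has observation zero and a matrix that annihilates $\hat x^{\otimes l}$. Such a term is $O(\|\mathbf w-\hat x^{\otimes l}\|^4)$.

The two lifted objectives therefore have the same gradient and Hessian at $\hat x^{\otimes l}$, for every $l$. Whenever this lift converts the spurious solution into a strict saddle, it does the same to the twin's global minimizer. Its negative curvature alone cannot guarantee descent after projection. This does not contradict [1, 2], which assume noiseless data.

**The simulated direction.** Here $\nabla f(\hat x\hat x^\top)=-(1-\delta^2)zz^\top$. The bottom eigenvector, which determines the $\beta$-type candidate of [1], is the ground truth. A line search along it solves the noiseless instance and correctly finds no improvement for the twin.

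One eigenvector and a line search thus solve this whole family. By Theorem 5.4, a projectable lift needs $e^{\Omega(n)}$ parameters to produce negative curvature on all of it.

## 7 Conclusions

We have determined, up to constants, the best landscape guarantee that a projectable lift of tensor sensing can obtain from $D$ parameters. The guarantee improves only as a power of $\log D$, and a deterministic simulation attains it without storing a lifted variable. In rank-constrained matrix sensing, benign projectable lifts become exponentially large as soon as the RIP constant exceeds $1/2$. Both results favor simulation over explicit lifting. It remains open whether comparable bounds hold for nonsmooth lifts, or for lifts of (P1) that are projectable only for convex losses.

## References

[1] T. Shen, J. Yang, J. He, K. Gao, Z. Zheng, Z. Ma. Escaping local minima provably in non-convex matrix sensing: A deterministic framework via simulated lifting. arXiv:2602.05887.

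[2] Z. Ma, I. Molybog, J. Lavaei, S. Sojoudi. Over-parametrization via lifting for low-rank matrix sensing: Conversion of spurious solutions to strict saddle points. arXiv:2302.07828.

[3] R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789.

[4] R. Y. Zhang, C. Josz, S. Sojoudi, J. Lavaei. How much restricted isometry is needed in nonconvex matrix recovery? NeurIPS, 2018.

[5] R. Y. Zhang. Sharp global guarantees for nonconvex low-rank recovery in the noisy overparameterized regime. arXiv:2104.10790.

[6] A. D. McRae, R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

[7] S. Burer, R. D. C. Monteiro. Local minima and convergence in low-rank semidefinite programming. Math. Program., 2005.

[8] F. Bach, J. Mairal, J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869.

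[9] B. D. Haeffele, R. Vidal. Global optimality in neural network training. CVPR, 2017.

[10] F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.

[11] E. Levin, J. Kileel, N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.

[12] Z. Furman, S. Wäldchen, Y. Bei, L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057.

[13] C. Caramanis, D. Fotakis, A. Kalavasis, V. Kontonis, C. Tzamos. Optimizing solution-samplers for combinatorial problems: The landscape of policy-gradient methods. arXiv:2310.05309.

[14] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci., 1991.

[15] J. R. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. STOC, 2015.

[16] S. Gharibian, C. Hecht, D. Rudolph. Semidefinite extension complexity of the separable set, with applications to approximate disentanglers. arXiv:2609.09033.

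[17] S. Khot, A. Naor. Linear equations modulo 2 and the $L_1$ diameter of convex bodies. SIAM J. Comput., 2008.

[18] A. M.-C. So. Deterministic approximation algorithms for sphere constrained homogeneous polynomial optimization problems. Math. Program., 2011.

[19] U. Haagerup, G. Pisier. Bounded linear operators between $C^*$-algebras. Duke Math. J., 1993.

[20] D. Kunisky, A. S. Wein, A. S. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[21] S. Banach. Über homogene Polynome in $(L^2)$. Studia Math., 1938.

[22] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[24] E. J. Candès, Y. Plan. Tight oracle bounds for low-rank matrix recovery from a minimal number of random measurements. arXiv:1001.0339.

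[25] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[26] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. ICML, 2016.

[27] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

## Appendix A. Additional Details of Preliminary Knowledge

We use the following standard facts.

**(F1) Banach's theorem [21].** If $T$ is symmetric, then $|T(x_1,\dots,x_k)|\le\|T\|_S$ for all unit vectors $x_1,\dots,x_k$.

**(F2) Wick tensors [22, Ch. 3].** Let $g$ be a standard Gaussian vector. Let $\mathsf W_d(g)$ be the entrywise projection of $g^{\otimes d}$ onto the Hermite polynomials of degree $d$. The map
$$J_d(\xi)=\langle\xi,\mathsf W_d(g)\rangle/\sqrt{d!}$$
is an isometry from symmetric tensors onto that Hermite space, also for Hilbert-valued coefficients. The tensor $g^{\otimes k}$ is a linear combination of the symmetrizations of $I^{\otimes j}\otimes\mathsf W_{k-2j}(g)$, with coefficients depending only on $k$ and $j$. The expectation of a product of Wick tensors is the sum of the contractions over all perfect matchings of their indices in which no pair lies within one factor.

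**(F3) Hypercontractivity [22, Ch. 5].** A Gaussian polynomial $\Psi$ of degree at most $d$ satisfies $\|\Psi\|_{L^s}\le(s-1)^{d/2}\|\Psi\|_{L^2}$ for $s\ge2$. Minkowski's inequality extends this to Hilbert-valued polynomials.

**(F4) Gaussian suprema [23, Chs. 5 and 8].** Suppose a subset $K$ of a Euclidean unit ball has an $\eta$-net of size at most $(A/\eta)^N$ for all $0<\eta\le1$, where $A\ge3$. Dudley's inequality and Gaussian concentration give, for standard Gaussian $G$ and $u\ge1$,
$$\Big\|\sup_{v\in K}|\langle G,v\rangle|\Big\|_{L^u}\le C\sqrt{N\log A+u}.$$
In particular, a standard Gaussian order-$i$ tensor has $\big\|\|G\|_S\big\|_{L^u}\le C_i\sqrt{n+u}$. Matrices of rank at most $r$ and unit Frobenius norm have nets of size $(9/\eta)^{(2n+1)r}$ [24, Lemma 3.1]. So a standard Gaussian $G\in\mathcal V\otimes\mathcal V$ has $\big\|\|G\|_{(r)}\big\|_{L^u}\le C\sqrt{nr+u}$.

**(F5) Concentration of rotations [25, Ch. 5].** If $\phi$ is $1$-Lipschitz on $\mathrm{SO}(N)$ for the Frobenius norm, then $\|\phi-\mathbb E\phi\|_{L^u}\le C\sqrt{u/N}$ under Haar measure, for $u\ge1$.

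**(F6) Factor distance [26, Lemma 5.4].** For $X,Z\in\mathbb R^{n\times r}$ with $Z$ of rank $r$,
$$\min_{O\in\mathrm O(r)}\|X-ZO\|_F^2\le\frac{\|XX^\top-ZZ^\top\|_F^2}{2(\sqrt2-1)\,\lambda_{\min}(Z^\top Z)}.$$

**Lemma A.1 (Normalization).** *Let $\nu$ be a seminorm and $S\succeq0$. Suppose a pencil $H_0$ satisfies $-\nu(T)S\preceq H_0(T)\preceq\nu(T)S$ for all $T$. Then $H_0(T)=S^{1/2}H(T)S^{1/2}$ for a pencil $H$ with $\|H(T)\|_2\le\nu(T)$.*

*Proof.* If $Sv=0$, the quadratic form of the PSD matrix $\nu(T)S+H_0(T)$ vanishes at $v$. Hence $H_0(T)v=0$. Take $H(T)=(S^\dagger)^{1/2}H_0(T)(S^\dagger)^{1/2}$, where $S^\dagger$ is the pseudoinverse. ∎

## Appendix B. Additional Details of Section 4

### B.1 Proof of Proposition 4.1

**Part (a).** Since $\Omega(\Phi(\theta_0))=0$ and the neurons are bounded, $\Phi(\theta_0)=0$. The functions $R$ and $\Omega^\circ(T)R\pm\langle T,\Phi\rangle$ are nonnegative and vanish at $\theta_0$. So the first derivatives of $R$ and $\Phi$ vanish there.

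In a fixed chart, let $S$ and $H_0(T)$ be the Hessians of $R$ and $\langle T,\Phi\rangle$ at $\theta_0$. Then $\Omega^\circ(T)S\pm H_0(T)\succeq0$. Lemma A.1 gives a pencil $H$ with $\|H(T)\|_2\le\Omega^\circ(T)$, and
$$\nabla F(\theta_0)=0,\qquad\nabla^2F(\theta_0)=S^{1/2}\big(\lambda I+H(\nabla f(0))\big)S^{1/2}.$$
This proves the first claim.

Now suppose the lift is $\alpha$-benign. Fix $T$, $\lambda>\|H(T)\|_2$ and $\eta\in(0,1)$. Smoothing the hinge function gives a convex $C^2$ function $\ell\ge0$ with $\ell(t)=1-t$ for $t\le1-\eta$ and $\ell(t)=0$ for $t\ge1+\eta$. For $f(M)=\ell(\langle T,M\rangle)$, the point $\theta_0$ is a second-order point with value $1$.

If $\langle T,\varphi_x\rangle\ne0$, then $M=(1+\eta)\varphi_x/\langle T,\varphi_x\rangle$ has zero loss. Therefore
$$1\le\alpha\cdot\mathrm{OPT}\le\frac{\alpha\lambda(1+\eta)}{|\langle T,\varphi_x\rangle|}.$$
Letting $\eta\downarrow0$ and $\lambda\downarrow\|H(T)\|_2$ proves (1).

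**Part (b).** The lift is projectable because $R(0,0)=0$ and
$$\langle T,\Phi\rangle=\langle H(T),UU^\top-VV^\top\rangle\le\Omega^\circ(T)R.$$
The rest is the classical argument of [7, 8]. At a second-order point, put $T=\nabla f(\Phi)$ and $S_\pm=\lambda I\pm H(T)$. Stationarity gives $S_+U=S_-V=0$, and hence $\langle T,\Phi\rangle+\lambda R=0$.

If $U$ is invertible, then $S_+=0$. Otherwise take a unit vector $q$ with $Uq=0$. Along $U+tuq^\top$, the objective changes by $t^2u^\top S_+u+o(t^2)$, so $S_+\succeq0$. Similarly $S_-\succeq0$. Thus $\|H(T)\|_2\le\lambda$ and $\Omega^\circ(T)\le\alpha\lambda$. By convexity, every $M$ satisfies
$$F=f(\Phi)-\langle T,\Phi\rangle\le f(M)-\langle T,M\rangle\le f(M)+\alpha\lambda\Omega(M). \tag{4}$$
Since $f\ge0$ and $\alpha\ge1$, we obtain $F\le\alpha\cdot\mathrm{OPT}$. ∎

### B.2 Proof of Proposition 4.2

Extend $H$ to all order-$k$ tensors by first symmetrizing. The bound $\|H(T)\|_2\le\|T\|_S$ still holds. Put $p=\lceil\log2D\rceil$. We may assume $p\le n$, since otherwise the claim follows from $\|H(z^{\otimes k})\|_2\le1$.

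**Step 1: Reduction to Wick tensors.** Let $g\sim\mathcal N(0,I_n)$ and $Y=H(\mathsf W_k(g))$. We will prove, for every order $k\ge2$, that
$$\mathbb E\|Y\|_2\le C_k\,n\,p^{(k-2)/2}. \tag{5}$$

To see that this suffices, expand $g^{\otimes k}$ by (F2). Each map $T\mapsto H(I^{\otimes j}\otimes T)$ satisfies the same norm bound at order $k-2j$. Orders at least two are covered by (5). Orders zero and one contribute at most $C_k$ and $C_k\sqrt n$. Hence $\mathbb E\|H(g^{\otimes k})\|_2\le C_knp^{(k-2)/2}$.

The length and direction of $g$ are independent, and $\mathbb E\|g\|^k\ge n^{k/2}$. Dividing gives the proposition.

**Step 2: Reduction to a bilinear estimate.** Let $\mathcal H=\mathbb R^{D\times D}$ with the Frobenius inner product. Matrices act on $\mathcal H$ by left multiplication. We claim that all $\mathcal H$-valued polynomials $\Psi,\Psi'$ in $g$ of degree at most $kp$ satisfy
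$$|\mathbb E\langle\Psi',Y\Psi\rangle|\le\Lambda\,\|\Psi'\|_{L^2}\|\Psi\|_{L^2},\qquad\Lambda=C_k\,n\,p^{(k-2)/2}. \tag{6}$$

Taking $\Psi=Y^j$ and $\Psi'=Y^{j+1}$ gives $\|Y^{j+1}\|_{L^2}\le\Lambda\|Y^j\|_{L^2}$ for $0\le j<p$. Since $\|Y^0\|_{L^2}=\sqrt D$,
$$\mathbb E\|Y\|_2\le\big(\mathbb E\|Y^p\|_F^2\big)^{1/(2p)}\le\Lambda D^{1/(2p)}\le\sqrt e\,\Lambda .$$
So (6) implies (5).

**Step 3: Hermite components.** Consider one Hermite component $J_{d'}(\eta)$ of $\Psi'$ and one component $J_d(\xi)$ of $\Psi$. By (F2), their contribution to (6) vanishes unless
$$d'=m+i,\qquad d=m+j,\qquad i+j=k,$$
for nonnegative integers $m,i,j$. In that case there are $\binom ki(m+i)!\,(m+j)!/m!$ allowed matchings. By symmetry, each gives the same contraction
$$B=\sum_{a\in[n]^i}\sum_{b\in[n]^j}\sum_{c\in[n]^m}\big\langle\eta_{ac},\,H(e_a\otimes e_b)\,\xi_{bc}\big\rangle .$$
Here $e_a,e_b$ are standard basis tensors, and the entries of $\eta,\xi$ lie in $\mathcal H$. Consequently,
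$$\big|\mathbb E\langle J_{d'}(\eta),YJ_d(\xi)\rangle\big|=\binom ki\frac{\sqrt{(m+i)!\,(m+j)!}}{m!}\,|B|\le2^k(m+k)^{k/2}|B|. \tag{7}$$

**Step 4: Regrouping the indices.** Put $t=\lfloor m/k\rfloor$, $V=(\mathbb R^n)^{\otimes i}$ and $V'=(\mathbb R^n)^{\otimes j}$. A zeroth tensor power means $\mathbb R$.

Split the $m$ shared indices into $t$ groups of size $i$, another $t$ groups of size $j$, and $m-tk$ remaining indices. Absorb the remaining indices into $\mathcal H'=\mathcal H\otimes(\mathbb R^n)^{\otimes(m-tk)}$. Without changing their norms, we can now regard
$$\eta\in\mathcal H'\otimes\mathrm{Sym}^{t+1}(V)\otimes\mathrm{Sym}^t(V'),\qquad\xi\in\mathcal H'\otimes\mathrm{Sym}^t(V)\otimes\mathrm{Sym}^{t+1}(V').$$

Let $G\in V$ and $G'\in V'$ be independent standard Gaussians. Define the $\mathcal H'$-valued polynomials
$$\tilde\eta=\frac{\langle\eta,\mathsf W_{t+1}(G)\otimes\mathsf W_t(G')\rangle}{\sqrt{(t+1)!\,t!}},\qquad\tilde\xi=\frac{\langle\xi,\mathsf W_t(G)\otimes\mathsf W_{t+1}(G')\rangle}{\sqrt{t!\,(t+1)!}}.$$
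They have degree $2t+1$, and their $L^2$ norms are $\|\eta\|$ and $\|\xi\|$.

Apply (F2) separately to $G$ and $G'$. Each has $(t+1)!$ allowed matchings, and every pair of matchings gives $B$. Thus
$$\mathbb E\big\langle\tilde\eta,\,H(G\otimes G')\,\tilde\xi\big\rangle=(t+1)B, \tag{8}$$
where $H(G\otimes G')$ acts on the first factor of $\mathcal H'$.

The hypothesis gives $\|H(G\otimes G')\|_2\le\|G\|_S\|G'\|_S$. Apply Hölder's inequality to (8) with exponents
$$2,\qquad s=2+\frac2{t+1},\qquad u=2t+4 .$$
By (F3),
$$\|\tilde\xi\|_{L^s}\le\Big(1+\frac2{t+1}\Big)^{t+1/2}\|\xi\|\le e^2\|\xi\|.$$
By (F4) and independence, the $L^u$ norm of $\|G\|_S\|G'\|_S$ is at most $C_k(n+t)$. Since $t\le m$ and $t+1\ge(m+1)/k$, we obtain
$$|B|\le C_k\,\frac{n+m}{m+1}\,\|\eta\|\,\|\xi\|. \tag{9}$$

**Step 5: Summation.** We have $m\le kp\le kn$. So (7) and (9) bound each contribution by
$$C_k(n+m)(m+1)^{(k-2)/2}\|\eta\|\|\xi\|\le C_k\,n\,p^{(k-2)/2}\|\eta\|\|\xi\|.$$
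Each degree $d$ interacts with at most $k+1$ degrees $d'$, and conversely. Orthogonality of the Hermite components and the Cauchy–Schwarz inequality now give (6). ∎

### B.3 Proof of Proposition 4.3

**Size of the set.** The number of integer vectors in one block with $\|v\|^2\le9p/4$ is at most
$$e^{9p/4}\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^p\le17^p .$$
Hence $|\mathcal U_p|\le17^pn$.

**Approximation of the norm.** Every unit vector $y$ has a block $y_B$ with $\|y_B\|^2\ge p/(2n)$. Round $\sqrt p\,y_B/\|y_B\|$ coordinatewise to an integer vector $v$. The error has norm at most $\sqrt p/2$. So $0<\|v\|\le\frac32\sqrt p$, and the angle between $v$ and $y_B$ is at most $\pi/6$. Thus some $u\in\mathcal U_p$ has $\langle u,y\rangle\ge\frac12\sqrt{p/n}$.

Start from a unit $x$ with $|T(x,\dots,x)|=\|T\|_S$. Replace its first $k-2$ arguments, one at a time, by elements of $\mathcal U_p$. The expression is linear in each argument, so each replacement can be chosen to lose at most a factor $2\sqrt{n/p}$. This gives $\|T\|_S\le\alpha_p\|H_p(T)\|_2$. The other inequality in (1) is (F1).

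**The two outcomes.** Suppose the algorithm returns $x$. Applying (F1) within the searched subspace gives $|\langle T,x^{\otimes k}\rangle|\ge|\gamma|>\lambda$. Add the neuron with weight $-t\operatorname{sign}\langle T,x^{\otimes k}\rangle$. This changes $L$ by
$$t\big(\lambda-|\langle T,x^{\otimes k}\rangle|\big)+o(t),$$
which is negative for small $t>0$.

If no neuron is returned, then $\|T\|_S\le\alpha_p\lambda$. Stationarity under rescaling means $\langle T,\hat M\rangle+\lambda\sum_j|a_j|=0$. The calculation (4) then gives $L\le\alpha_p\cdot\mathrm{OPT}$. ∎

## Appendix C. Additional Details of Section 5

### C.1 Proof of Proposition 5.1

Put $a=\langle P,M\rangle-\delta r$, $s=\langle\Pi,M\rangle\ge0$ and $\beta=\delta/(1+\delta)$. Then $\langle P-\Pi,M-\Pi\rangle=(1+\delta)r+a-s$. Expanding around $\hat M$ gives
$$\frac2{1+\delta}\big(f_\Pi(M)-f_\Pi(\hat M)\big)=q_0(M)-2(1-\delta)s-\frac\beta r(a-s)^2. \tag{10}$$

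Since $M$ is PSD of rank at most $r$, we have $\|M\|_F^2\ge(\operatorname{tr}M)^2/r\ge(\delta r+a+s)^2/r$. Therefore
$$q_0(M)=\|M\|_F^2-2\delta(\delta r+a)+\delta^2r\ge2\delta s+\frac{(a+s)^2}r. \tag{11}$$

Use $(a-s)^2\le2(a+s)^2+8s^2$, $\beta\le1/2$ and $1-\varepsilon=\max\{(1-\delta)/\delta,\,2\beta\}$. With (11), these give
$$2(1-\delta)s+\frac\beta r(a-s)^2\le(1-\varepsilon)q_0(M)+\frac{4s^2}r .$$
Substituting into (10) proves (2).

Inequality (11) also gives $s\le q_0(M)$. So the left side of (10) is at least $\varepsilon q_0(M)-4q_0(M)^2$, which is nonnegative near $\hat M$. Thus $\hat X$ is a local minimizer. It is spurious because $f_\Pi(\hat M)>0=f_\Pi(\Pi)$. ∎

### C.2 Proof of Proposition 5.2

Since $\tau nr\ge r^2\ge1$, there is an even integer $p\in[\tau nr,3\tau nr]$. Let $\mathbf C$ be the symmetric order-$p$ tensor over $\mathcal V\otimes\mathcal V$ with $\langle\mathbf C,T^{\otimes p}\rangle=\operatorname{tr}H(T)^p$. For an independent copy $\Pi'$ of $\Pi$, the Cauchy–Schwarz inequality gives
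$$\mathbb E\|H(T_\Pi)\|_2^p\le\big\langle\mathbf C,\mathbb E\,T_\Pi^{\otimes p}\big\rangle\le\|\mathbf C\|\,\Big(\mathbb E\big(\langle\Pi,\Pi'\rangle/r\big)^{2p}\Big)^{1/2}. \tag{12}$$

**The first factor.** Let $G\in\mathcal V\otimes\mathcal V$ be standard Gaussian. The top Hermite component of $\operatorname{tr}H(G)^p$ has second moment $p!\,\|\mathbf C\|^2$. Hence
$$p!\,\|\mathbf C\|^2\le\mathbb E\big(\operatorname{tr}H(G)^p\big)^2\le D^2\,\mathbb E\|G\|_{(r)}^{2p}.$$
By (F4), $p!\ge(p/e)^p$ and $D^{1/p}\le e$,
$$\|\mathbf C\|^{1/p}\le C\sqrt{(nr+p)/p}\le C/\sqrt\tau .$$

**The second factor.** Conditionally on $\Pi$, the variable $\langle\Pi,\Pi'\rangle$ has the law of $\|\Pi U\Pi\|_F^2$, where $U$ is a Haar rotation of $\ker P$. Its mean is $r^2/(n-r)$, and $U\mapsto\|\Pi U\Pi\|_F$ is $1$-Lipschitz. By (F5),
$$\big\|\langle\Pi,\Pi'\rangle/r\big\|_{L^{2p}}\le C\,\frac{r^2+p}{nr}\le C\tau .$$

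Taking $p$-th roots in (12) gives $\mathbb E\|H(T_\Pi)\|_2\le C\sqrt\tau$. ∎

### C.3 Proof of Proposition 5.3

The objective (3) is an average of values of $h$. Rotations act transitively on the sphere, so every $X$ with $\|X\|_F\le2\sqrt r$ has a copy with $\psi=e_1$. Thus the lift is projectable.

Fix a noiseless instance as in Definition 1.3 and a second-order point $(\psi,U)$. Write $h_j(U)=h(\pi(Uy_j))$, and call $j$ *active* if $\psi_j\ne0$.

**Active points minimize the loss over the net.** A second-order point of a quadratic form on a sphere is an eigenvector for its smallest eigenvalue. Hence $h_j(U)=\min_ih_i(U)$ for every active $j$.

**Active points are stationary under rotation.** Suppose two active indices $i,j$ have different gradients in $U$. Choose a smooth curve $U(s)$ through $U$ along which $h_i-h_j$ has derivative $\gamma\ne0$. Replace $\psi_i^2,\psi_j^2$ by $\psi_i^2+t,\psi_j^2-t$, which is a smooth change for small $t$. The objective becomes
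$$F_f(\psi,U(s))+t\,(h_i-h_j)(U(s)).$$
Its Hessian in $(t,s)$ at the origin has determinant $-\gamma^2<0$, a contradiction. So all active gradients agree. Their weighted average is zero, so each is zero.

**Active points are close to the solution.** Let $X=\pi(Uy_j)$ with $j$ active, let $E=XX^\top-M^\star$, and put $\eta=1/(10\kappa)$. The rotated net is still an $\eta$-net. So some $X'=\pi(Uy_i)$ has $\|X'-Z\|_F\le\eta$. Since $\|Z\|_2\le1$, it follows that $\|X'X'^\top-M^\star\|_F\le3\eta$.

The inequality $h(X)\le h(X')$ and RIP give
$$\|E\|_F\le3\eta\sqrt\kappa=0.3/\sqrt\kappa .$$
In particular, $\|X\|_F^2\le r+\sqrt{2r}\,\|E\|_F<4r$. The map $U\mapsto\pi(Uy_j)$ is therefore a submersion at $U$, and so $\nabla h(X)=0$.

**Active points are exact.** Replace $Z$ by its closest orthogonal alignment with $X$, and put $\Delta=X-Z$. By (F6), $\|\Delta\|_F^2\le2.5\|E\|_F^2$. Since $X\Delta^\top+\Delta X^\top=E+\Delta\Delta^\top$, stationarity gives
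$$0=\langle\nabla h(X),\Delta\rangle=\big\langle\mathcal A(E),\,\mathcal A(E)+\mathcal A(\Delta\Delta^\top)\big\rangle .$$
Thus $\|\mathcal A(E)\|_2\le\|\mathcal A(\Delta\Delta^\top)\|_2$. By RIP,
$$\|E\|_F\le\sqrt\kappa\,\|\Delta\|_F^2\le2.5\sqrt\kappa\,\|E\|_F^2\le0.75\,\|E\|_F .$$
Hence $E=0$ for every active index, and $F_f(\psi,U)=0$. ∎
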